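\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Dc}{\mathcal{D}}

\title{\bf An elementary derivation of the null distribution of alignment tests in multi-source factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether several noisy data matrices share a factor can be tested by measuring how closely their sample singular vectors are aligned. \citet{kim2026} showed that the alignment statistic is asymptotically normal under the null hypothesis. Their proof imports a central limit theorem for singular vectors, which rests on an isotropic local law and recursive moment estimates. We give a short proof of their theorem that imports no result from random matrix theory. After bidiagonalization, the fluctuation of the noise resolvent is a geometrically weighted sum of independent chi variables, and two exact equations transfer it to the singular vector. The proof covers any number of blocks, any fixed ranks, every positive aspect ratio and the entire supercritical range. It also gives a shorter formula for the variance, and the null distribution when the signal strengths are estimated.
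\end{abstract}

\section{Introduction}

In multi-source data, several groups of variables are recorded on the same subjects. Integrative factor models split the signal in each group into a \emph{joint} part, whose scores are common to all sources, and an \emph{individual} part \citep{lock2013}. Angle-based methods detect the joint part through small angles between estimated score directions \citep{feng2018}. \citet{kim2026} turned this idea into a formal test. Their main result, Theorem~2 of that paper, gives the limiting null distribution of the alignment of $K$ sample singular vectors under Gaussian noise; their Theorem~1 is the case $K=2$.

The difficult part of the theorem concerns a single block: one needs the fluctuation of the cosine between a sample singular vector and its target. Kim and Jung take this from \citet[Theorem~2.3]{bao2021}, whose proof allows non-Gaussian noise and uses the isotropic local law, a Green function representation and a recursive estimate of all moments. A more classical route starts from the finite-dimensional eigenvalue equation of \citet{paul2007}. \citet{onatski2018} obtains second-order asymptotics of principal components in Gaussian factor models; see also \citet{johnstone2018} for spiked covariance matrices and \citet{pu2026} for canonical correlations. On that route one conditions on the noise and applies a central limit theorem for quadratic forms. The resulting center is a random resolvent trace, which must then be shown to lie within $o_p(n^{-1/2})$ of an integral against the limiting spectral law, and the variance is assembled from further such integrals.

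In this paper we avoid local laws, traces and the Marchenko--Pastur law altogether. The proof has three steps: (i) testing the bidiagonalized noise against one geometric vector gives the center, the Gaussian limit and the covariance of its resolvent in a single expansion; (ii) two exact equations in dimension equal to the signal rank convert this expansion into one for the cosine; and (iii) a random rotation combines the blocks. The tools are the classical central limit theorem, Weyl's inequality, Sylvester's law of inertia and Cauchy's estimate for derivatives.

Several ingredients have earlier sources, although we prove all that we use. The bidiagonal model and its use for bounding the norm go back to \citet{silverstein1985}; see also \citet{dumitriu2002}, and \citet{bloemendal2013} for spiked matrices. \citet{dette2012} and \citet{duy2018} derive central limit theorems for spectral measures from the entries of Jacobi matrices, and step (i) is a resolvent version of that idea. The reduction in step (ii) is of the type used by \citet{paul2007} and \citet{benaych2012}. Step (iii) shortens the argument of Kim and Jung, who adapt the rotation from Paul. The simplification comes from the explicit expansion \eqref{eq:expansion} and from writing the reduced problem, in the same variable, as \eqref{eq:exact}.

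Section~\ref{sec:model} recalls the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} comments on their scope. Complete proofs are in the supplementary Section~\ref{sec:proofs}.

\section{Integrative multi-source factor model}\label{sec:model}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. We observe the $p_k\times n$ matrices
\[
X_k=A_k+E_k,\qquad A_k=\sum_{j=1}^{r_k}d_{(k),j}\,u_{(k),j}v_{(k),j}^\top,\qquad k\in[K].
\]
The signal $A_k$ is deterministic, has fixed rank $r_k$, and is displayed through its singular value decomposition, with $d_{(k),1}\ge\dots\ge d_{(k),r_k}$. All noise entries are independent, and those of $E_k$ are $N(0,\sigma_k^2)$. The joint scores span the intersection of the row spaces of the $A_k$. Given indices $\ell_k\in[r_k]$, the null hypothesis says that the selected directions form one joint score:
\[
H_0:\quad v_{(1),\ell_1}=\dots=v_{(K),\ell_K}=:v .
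\]
Equality up to sign reduces to this case by changing the signs of pairs of singular vectors. The remaining directions of different blocks may meet at arbitrary angles.

\section{Null distribution of the alignment statistics}\label{sec:theory}

Let $y_k=p_k/n$ be the aspect ratio and $\lambda_{(k),j}=d_{(k),j}/(\sqrt n\sigma_k)$ the signal-to-noise ratio (SNR). Both may depend on $n$.

\begin{Assumption}\label{as:main}
For each $k\in[K]$, the following hold as $n\to\infty$.
\begin{enumerate}
\item $y_k\to\tilde y_k\in(0,\infty)$.
\item Every $\lambda_{(k),j}$ has a finite limit. The limit of $\lambda_{(k),\ell_k}$ exceeds $\tilde y_k^{1/4}$ and differs from the limits of $\lambda_{(k),j}$, $j\ne\ell_k$.
\end{enumerate}
\end{Assumption}

This is implied by Assumption~1 of \citet{kim2026}, which requires every spike to be supercritical and separated. For $s>y^{1/4}$ and $t=s^2$, define
\begin{equation}\label{eq:moments}
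\begin{gathered}
m_y(s)=\sqrt{\frac{t^2-y}{t(t+1)}},\qquad
\Wc_y(s)=\frac{(t+y)^2(t^2+y)}{2t(t+1)(t^2-y)^2},\\
\Vc_y(s)=\Wc_y(s)+\frac{(y-1)(t^2+2yt+y)}{2t(t+1)^3(t^2-y)} .
\end{gathered}
\end{equation}
Section~\ref{sec:identity} verifies that $\Vc_y$ equals the longer expression used by Kim and Jung. We abbreviate $m_k=m_{y_k}(\lambda_{(k),\ell_k})$ and $\Vc_k=\Vc_{y_k}(\lambda_{(k),\ell_k})$.

Let $\hat v_k$ be the $\ell_k$-th right singular vector of $X_k$, with its sign chosen so that $v^\top\hat v_k\ge0$. Since $X_k$ has a density, this determines $\hat v_k$ almost surely.

\subsection{The two-block case}

\begin{thm}[Alignment of two blocks; \citealp{kim2026}]\label{thm:two}
Let $K=2$ and $\cos\hat\phi=|\hat v_1^\top\hat v_2|$. Under Assumption~\ref{as:main} and $H_0$,
\[
\frac{\sqrt n\,(\cos\hat\phi-m_1m_2)}{\sqrt{m_2^2\Vc_1+m_1^2\Vc_2+(1-m_1^2)(1-m_2^2)}}\xrightarrow{d}N(0,1).
\]
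\end{thm}

Theorem~1 of \citet{kim2026} is printed with $m_1^2\Vc_1+m_2^2\Vc_2$. The indices above are the ones that their Theorem~2 gives for $K=2$.

\subsection{The multi-block case}

For general $K$, alignment is measured by $T^2=\|\hat v_1+\dots+\hat v_K\|^2$.

\begin{thm}[Joint alignment; \citealp{kim2026}]\label{thm:multi}
Under Assumption~\ref{as:main} and $H_0$,
\[
\sqrt{\frac{n}{\Vc^\circ}}\,(T^2-\mu)\xrightarrow{d}N(0,1),
\]
where
\[
\mu=K+2\sum_{k<l}m_km_l,\qquad
\Vc^\circ=4\sum_{k=1}^K\Vc_k\Big(\sum_{l\ne k}m_l\Big)^2+4\sum_{k<l}(1-m_k^2)(1-m_l^2).
\]
The same limit holds if $T^2$ is maximized over the signs of the $\hat v_k$.
\end{thm}

Kim and Jung define the SNR as a limit in their Section~3 and as the finite-$n$ ratio in their Section~4.1. We center at the finite-$n$ ratio, as \citet{bao2021} do. The limits may be substituted whenever they are approached at rate $o(n^{-1/2})$, and in particular when the ratios are constant. Some such rate is needed: $m_y$ has a positive derivative, so an offset of $n^{-1/4}$ in one tested SNR shifts the standardized statistic by an amount of order $n^{1/4}$.

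The proof also shows what happens when the SNRs are estimated. Let $\sigma_j(X)$ denote the $j$-th singular value of $X$. Given a noise estimate $\hat\sigma_k^2$, the estimator of Kim and Jung is the solution $\hat\lambda_k>y_k^{1/4}$ of
\[
(1+\hat\lambda_k^2)(1+y_k/\hat\lambda_k^2)=\sigma_{\ell_k}^2(X_k)/(n\hat\sigma_k^2).
\]

\begin{cor}[Estimated SNRs]\label{cor:plugin}
Suppose in addition that $\hat\sigma_k^2/\sigma_k^2=1+o_p(n^{-1/2})$ for all $k$. Let $\hat\mu$ be $\mu$ evaluated at the $\hat\lambda_k$, and let $\Wc^\circ$ be $\Vc^\circ$ with each $\Vc_k$ replaced by $\Wc_{y_k}(\lambda_{(k),\ell_k})$. Then $\sqrt{n/\Wc^\circ}\,(T^2-\hat\mu)\xrightarrow{d}N(0,1)$.
\end{cor}

By \eqref{eq:moments}, $\Vc_y-\Wc_y$ has the sign of $y-1$. Consider the lower-tailed test, at a nominal level below $1/2$, that standardizes $T^2-\hat\mu$ with the plug-in estimate of $\Vc^\circ$. Its limiting size is below the nominal level if all $\tilde y_k>1$, and above it if all $\tilde y_k<1$. With the plug-in estimate of $\Wc^\circ$, the limiting size is the nominal one.

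\section{Conclusions}\label{sec:conclusion}

The null distribution of the alignment test follows from the central limit theorem for chi variables and linear algebra. Gaussian noise, which is part of the model of Kim and Jung, is essential to our argument, and we do not recover the non-Gaussian results of \citet{bao2021}. Like the original theorem, our results concern a shared singular vector. They do not cover the data-dependent combinations of singular vectors used in the sequential procedure of Kim and Jung.

\setcounter{section}{0}
\setcounter{thm}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thethm}{S\arabic{thm}}

\section{Technical details and proofs}\label{sec:proofs}

We call a sequence \emph{asymptotically normal with covariance $\Sigma_n$} if it converges in distribution to $N(0,\lim\Sigma_n)$. The symbol $\top$ denotes transposition without complex conjugation, and $\|\cdot\|$ is the Euclidean or operator norm.

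\subsection{Proof of Theorems~\ref{thm:two} and \ref{thm:multi}}

We first prove two lemmas about a single block, and drop the index $k$. Put $Y=X/(\sqrt n\sigma)$, write its signal part as $U\Lambda V^\top$ with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and let $t_j=\lambda_j^2$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$ and set
\[
F=YV,\qquad W=YV_\perp,\qquad\text{so that}\qquad YY^\top=FF^\top+WW^\top .
\]
The entries of $F-U\Lambda$ and of the $p\times(n-r)$ matrix $W$ are all independent $N(0,1/n)$. Define
\[
z(t)=\frac{(1+t)(t+y)}{t},\qquad
\alpha(t)=\frac{(t+y)z'(t)}{z(t)}=\frac{t^2-y}{t(t+1)} .
\]
We have $z(t)-(1+\sqrt y)^2=(t-\sqrt y)^2/t$ and $\lim t_\ell>\lim\sqrt y$. Hence there are constants $\epsilon,\kappa>0$ and $\rho<1$ such that, for large $n$,
\[
\operatorname{Re}t>0,\qquad \sqrt y/|t|\le\rho,\qquad \operatorname{Re}z(t)\ge(1+\sqrt y)^2+2\kappa
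\]
on the complex disc $\Dc=\{t:|t-t_\ell|\le\epsilon\}$. On the event $\Omega=\{\|W\|^2\le(1+\sqrt y)^2+\kappa\}$, the resolvent
\[
G(t)=\{z(t)I-WW^\top\}^{-1}
\]
is analytic on $\Dc$ and has norm at most $1/\kappa$.

\begin{lem}[Noise resolvent]\label{lem:noise}
We have $\Pb(\Omega)\to1$. For a unit vector $f\in\Rb^p$, let $h(t)=(t+y)f^\top G(t)f-1$ on $\Omega$, and $h=0$ otherwise. The law of $h$ does not depend on $f$, and $\sup_\Dc|h|=O_p(n^{-1/2})$. Moreover, $\sqrt n\,(h(t_\ell),h'(t_\ell))$ is asymptotically normal with covariance
\begin{equation}\label{eq:covh}
2\begin{pmatrix}1/D&-t_\ell/D^2\\-t_\ell/D^2&(t_\ell^2+y)/D^3\end{pmatrix},\qquad D=t_\ell^2-y .
\end{equation}
\end{lem}

\begin{proof}
The law of $W$ is orthogonally invariant, so we may take $f=e_1$.

\emph{Bidiagonalization.} Multiply $W$ on the right by an orthogonal matrix, chosen from its first row, that turns this row into $(b_0,0,\dots,0)$ with $b_0\ge0$. The other rows still have independent $N(0,1/n)$ entries, independent of $b_0$. Next act orthogonally on those rows to turn their first column into $(b_1,0,\dots,0)^\top$, and continue alternately. Every left multiplication fixes $e_1$. We may therefore replace $W$ by
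\[
B=\begin{pmatrix}b_0&&\\b_1&b_2&\\&b_3&\ddots\\&&\ddots\end{pmatrix},
\qquad b_j\ge0\ \text{ independent},\quad nb_j^2\sim\chi^2_{\nu_j},
\]
where $(\nu_0,\nu_1,\dots)=(n-r,\,p-1,\,n-r-1,\,p-2,\dots)$, continued by zeros after its first zero. We regard $B$ as an infinite matrix acting on square-summable sequences. Padding by zeros changes neither $\|B\|$, nor $e_1^\top Ge_1$, nor the bound on $\|G\|$.

Let $\beta_j=1$ for even $j$ and $\beta_j=\sqrt y$ for odd $j$, and put $\delta_j=b_j-\beta_j$. For all $j\ge0$ we have $0\le n\beta_j^2-\nu_j\le C(j+1)$. The fourth central moment of $\chi^2_\nu$ is $O(\nu^2)$, so $\Pb(\delta_j>c)=O(n^{-2})$ uniformly in $j$ for each $c>0$. A union bound over the $O(n)$ nonzero entries gives
\[
\|B\|\le\max_i b_{2i}+\max_i b_{2i+1}\le1+\sqrt y+o_p(1).
\]
Thus $\Pb(\Omega)\to1$. Also, $|\delta_j|\le|b_j^2-\beta_j^2|/\beta_j$ and $\operatorname{Var}\chi_\nu^2=2\nu$ give
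\begin{equation}\label{eq:delta}
\Eb|\delta_j|\le\frac{C(j+1)}{\sqrt n},\qquad\text{whence}\qquad
S:=\sum_{j\ge0}\rho^{\lfloor j/2\rfloor}|\delta_j|=O_p(n^{-1/2}).
\end{equation}

\emph{Expansion.} Let $B_0$ be the bidiagonal matrix with entries $\beta_j$, and let $\Delta=B-B_0$. For $t\in\Dc$, take $q=\sqrt y/t$ and $\varphi=(1,q,q^2,\dots)^\top$. Then
\[
B_0^\top\varphi=(1+y/t)\varphi,\qquad B_0\varphi=(1+t)\varphi-te_1,
\]
so $(zI-B_0B_0^\top)\varphi=(t+y)e_1$, where $z=z(t)$. Equivalently,
\[
(t+y)e_1=(zI-BB^\top)\varphi+x,\qquad x=B\Delta^\top\varphi+(1+y/t)\Delta\varphi .
\]
On $\Omega$, evaluate the quadratic form of $G$ on both sides. Since $\varphi^\top(zI-BB^\top)\varphi=t+y-\varphi^\top x$, we obtain
\[
(t+y)h(t)=\varphi^\top x+x^\top Gx
=2(1+y/t)\,\varphi^\top\Delta\varphi+\varphi^\top\Delta\Delta^\top\varphi+x^\top Gx .
\]
Both $\|\Delta\varphi\|$ and $\|\Delta^\top\varphi\|$ are at most $S$, so the last two terms are $O(S^2)$. Since $\varphi^\top\Delta\varphi=\sum_jq^j\delta_j$,
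\begin{equation}\label{eq:expansion}
h(t)=2\sum_{j\ge0}\frac{y^{j/2}}{t^{j+1}}\,\delta_j+O_p(n^{-1})\qquad\text{uniformly on }\Dc .
\end{equation}
The series is $O(S)$, which bounds $\sup_\Dc|h|$. By Cauchy's estimate, \eqref{eq:expansion} may be differentiated at $t_\ell$ with an error of the same order.

The variables $\sqrt n\,\delta_j$ are independent, and each converges to $N(0,1/2)$ by the central limit theorem and the delta method. By \eqref{eq:delta}, the tails of the series and of its derivative, multiplied by $\sqrt n$, are small in $L^1$ uniformly in $n$. Hence the limit is normal, and its covariance can be summed term by term. The entries are $\Gamma$, $\partial_t\Gamma$ and $\partial_t\partial_u\Gamma$ at $t=u=t_\ell$, where
\[
\Gamma(t,u)=2\sum_{j\ge0}\frac{y^j}{(tu)^{j+1}}=\frac{2}{tu-y}.
\]
This is \eqref{eq:covh}.
\end{proof}

The next lemma recovers the Gaussian case of \citet[Theorem~2.3]{bao2021}.

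\begin{lem}[One singular vector]\label{lem:one}
Let $\hat v$ be the $\ell$-th right singular vector of $Y$, and let $a=V^\top\hat v$, with $a_\ell\ge0$. Then $a_j=O_p(n^{-1/2})$ for $j\ne\ell$, and $\sqrt n\{a_\ell-m_y(\lambda_\ell)\}$ is asymptotically normal with variance $\Vc_y(\lambda_\ell)$.
\end{lem}

\begin{proof}
On $\Omega$, define the symmetric $r\times r$ matrix
\[
R(t)=(t+y)F^\top G(t)F-yI .
\]
Fix a nonzero $w\in\Rb^r$ and apply Lemma~\ref{lem:noise}, conditionally on $F$, to $f=Fw/\|Fw\|$. This gives
\begin{equation}\label{eq:form}
w^\top\{R(t)+yI\}w=\|Fw\|^2\{1+h(t)\},\qquad h\text{ independent of }F .
\end{equation}
The variable $\|Fw\|^2$ has mean $w^\top(\Lambda^2+yI)w$ and variance $O(1/n)$. Taking $w=e_i$ and $w=e_i+e_j$, we find a random $\eta=O_p(n^{-1/2})$ with $\|R(t)-\Lambda^2\|<\eta$ on $\Dc$. By Cauchy's estimate, $R'$ and $R''$ are $O_p(n^{-1/2})$ uniformly on $|t-t_\ell|\le\epsilon/2$. We work on $\Omega\cap\{\eta<\epsilon/2\}$, whose probability tends to one.

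\emph{Location of the singular value.} For real $t\in\Dc$, the matrix $z(t)I-YY^\top$ is congruent to $I-G^{1/2}FF^\top G^{1/2}$. By the law of inertia, $YY^\top$ has as many eigenvalues above $z(t)$ as $F^\top GF$ has above $1$, that is, as $R(t)$ has above $t$. By Weyl's inequality, the $\ell$-th largest eigenvalue of $R(t)$ lies in $(t_\ell-\eta,t_\ell+\eta)$. Taking $t=t_\ell\pm\eta$ gives $z(t_\ell-\eta)<\sigma_\ell^2(Y)\le z(t_\ell+\eta)$. Therefore
\[
\sigma_\ell^2(Y)=z(\hat t)\qquad\text{for a real }\hat t\text{ with }|\hat t-t_\ell|\le\eta .
\]

\emph{Two exact equations.} Let $\hat u=Y\hat v/\sigma_\ell(Y)$. Then $F^\top\hat u=\sigma_\ell(Y)a$, and $(FF^\top+WW^\top)\hat u=z(\hat t)\hat u$ becomes $\hat u=\sigma_\ell(Y)G(\hat t)Fa$. Multiplying by $F^\top$ gives $F^\top G(\hat t)Fa=a$, and taking norms gives $a^\top F^\top G(\hat t)^2Fa=1/z(\hat t)$. Since $R'=F^\top GF-(t+y)z'F^\top G^2F$, these identities read
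\begin{equation}\label{eq:exact}
R(\hat t)a=\hat t\,a,\qquad \|a\|^2=\alpha(\hat t)+a^\top R'(\hat t)a .
\end{equation}

\emph{Linearization.} Recall that $\|a\|\le1$. For $j\ne\ell$, row $j$ of the first equation gives $(t_j-\hat t)a_j=O_p(n^{-1/2})$, so $a_j=O_p(n^{-1/2})$ by the separation in Assumption~\ref{as:main}. The second equation now gives $a_\ell^2=\alpha(t_\ell)+O_p(n^{-1/2})$, and $\alpha(t_\ell)$ has a positive limit. Row $\ell$ of the first equation gives $\{R_{\ell\ell}(\hat t)-\hat t\}a_\ell=O_p(n^{-1})$. Set
\[
\xi_1=R_{\ell\ell}(t_\ell)-t_\ell,\qquad \xi_2=R'_{\ell\ell}(t_\ell).
\]
Replacing $\hat t$ by $t_\ell$ in $R$ or $R'$ costs $O_p(n^{-1})$. Hence \eqref{eq:exact} yields
\begin{equation}\label{eq:linear}
\hat t=t_\ell+\xi_1+O_p(n^{-1}),\qquad a_\ell^2=\alpha(\hat t)+\alpha(t_\ell)\xi_2+O_p(n^{-1}).
\end{equation}
From now on write $t=t_\ell$, and evaluate $\alpha$ and $\alpha'$ there. By Taylor's formula,
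\[
a_\ell^2-\alpha=\alpha'\xi_1+\alpha\xi_2+O_p(n^{-1}).
\]

\emph{Variance.} The variable $n\|Fe_\ell\|^2$ is noncentral chi-squared with $p$ degrees of freedom and noncentrality $nt$, so $\sqrt n(\|Fe_\ell\|^2-t-y)$ is asymptotically normal with variance $4t+2y$. By \eqref{eq:form} with $w=e_\ell$ and Lemma~\ref{lem:noise}, $\sqrt n(\xi_1,\xi_2)$ is asymptotically normal with covariance entries
\begin{gather*}
\Sigma_{11}=4t+2y+\frac{2(t+y)^2}{D}=\frac{2t^2(2t+y+1)}{D},\\
\Sigma_{12}=-\frac{2t(t+y)^2}{D^2},\qquad
\Sigma_{22}=\frac{2(t+y)^2(t^2+y)}{D^3}.
\end{gather*}
By the delta method, $\sqrt n(a_\ell-\sqrt\alpha)$ is asymptotically normal with variance
\[
\frac{\alpha}{4}\Sigma_{22}+\frac{\alpha'}{4\alpha}\,(\alpha'\Sigma_{11}+2\alpha\Sigma_{12}).
\]
The first term is $\Wc_y(\lambda_\ell)$. With $N=t^2+2yt+y$ we have $\alpha'=N/\{t(t+1)\}^2$ and
\[
\alpha'\Sigma_{11}+2\alpha\Sigma_{12}
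=\frac{2\{(2t+y+1)N-2(t+1)(t+y)^2\}}{(t+1)^2D}=\frac{2(y-1)}{(t+1)^2}.
\]
The second term is thus $(y-1)N/\{2t(t+1)^3D\}$, as in \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:two} and \ref{thm:multi}]
Restore the block index, and let $P_k=I-V_kV_k^\top$ and $c_k=v^\top\hat v_k$. Multiply each $X_k$ on the right by an independent orthogonal matrix that fixes the columns of $V_k$ and is Haar distributed on their orthogonal complement. This preserves the joint law of the data, and leaves the singular values and $V_k^\top\hat v_k$ unchanged. It makes the direction of $P_k\hat v_k$ uniform and independent of those quantities. We may therefore represent this direction as $P_kg_k/\|P_kg_k\|$, where the $g_k\sim N(0,I_n)$ are independent of each other, of the singular values and of all $V_l^\top\hat v_l$. By Lemma~\ref{lem:one},
\[
\hat v_k=c_kv+s_k+\tau_k\frac{P_kg_k}{\sqrt n},\qquad
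\|s_k\|=O_p(n^{-1/2}),\qquad \tau_k=\sqrt{1-m_k^2}+o_p(1),
\]
where $s_k=V_kV_k^\top\hat v_k-c_kv$. Under $H_0$, every $s_k$ and every $P_kg_k$ is orthogonal to $v$.

Let $k\ne l$. Clearly $s_k^\top s_l=O_p(n^{-1})$, and conditioning on $s_k$ shows that $s_k^\top P_lg_l/\sqrt n=O_p(n^{-1})$. Also $g_k^\top(I-P_kP_l)g_l=O_p(1)$, because its second moment is $\|I-P_kP_l\|_F^2\le(\sqrt{r_k}+\sqrt{r_l})^2$. Consequently,
\begin{equation}\label{eq:pair}
\hat v_k^\top\hat v_l=c_kc_l+\tau_k\tau_l\,\frac{g_k^\top g_l}{n}+O_p(n^{-1}).
\end{equation}
Since $T^2=K+2\sum_{k<l}\hat v_k^\top\hat v_l$, we obtain
\begin{align*}
\sqrt n\,(T^2-\mu)={}&2\sum_{k}\Big(\sum_{l\ne k}m_l\Big)\sqrt n\,(c_k-m_k)\\
&+2\sum_{k<l}\sqrt{(1-m_k^2)(1-m_l^2)}\;\frac{g_k^\top g_l}{\sqrt n}+o_p(1).
\end{align*}
The vector $(g_k^\top g_l)_{k<l}$ is a sum of $n$ independent, identically distributed, centered vectors with identity covariance. After division by $\sqrt n$, it converges to a standard normal vector. The $c_k$ are independent of this vector and of each other, and Lemma~\ref{lem:one} gives their limits. Hence $\sqrt n(T^2-\mu)$ is asymptotically normal with variance $\Vc^\circ$. The limit of $\Vc^\circ$ is positive because $\lim m_k<1$.

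Finally, \eqref{eq:pair} shows that all $\hat v_k^\top\hat v_l$ are positive with probability tending to one. On that event the chosen signs maximize $T^2$, which completes Theorem~\ref{thm:multi}. For $K=2$, the same event gives $\cos\hat\phi=(T^2-2)/2$, and Theorem~\ref{thm:two} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:plugin}}

\begin{proof}
Near $t_\ell$, the derivative $z'$ is bounded away from zero. Thus $\hat\lambda_k$ exists with probability tending to one, and $\hat\lambda_k^2=\hat t_k+o_p(n^{-1/2})$. We may therefore replace $\hat\lambda_k^2$ by $\hat t_k$ in $\hat\mu$. In each block, the second relation in \eqref{eq:linear} gives
\[
a_\ell-\sqrt{\alpha(\hat t)}=\tfrac12\sqrt{\alpha(t_\ell)}\,\xi_2+O_p(n^{-1}).
\]
After multiplication by $\sqrt n$, this is asymptotically normal with variance $\alpha\Sigma_{22}/4=\Wc_y(\lambda_\ell)$. The $g_k$ are independent of $(c_l,\hat t_l)_{l\in[K]}$, so the argument following \eqref{eq:pair} applies with these random centers.
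\end{proof}

\subsection{Agreement of the variance formulas}\label{sec:identity}

This subsection only identifies \eqref{eq:moments} with the formula of \citet{kim2026}. Put $t=s^2$, $D=t^2-y$, $N=t^2+2yt+y$ and $L=t^3-3yt-2y$. With $\theta=N/\{s^3(t+1)^2\}$ and $\psi=L/\{s^3(t+1)^2\}$, their expression is
\begin{align*}
\widetilde\Vc=\frac{\theta^2}{m_y^2(s)}+\frac{t(t+1)}{2D^2}\bigg\{&2y(y+1)\theta^2-\frac{y(y-1)(5y+1)}{s(t+1)^2}\,\theta\\
&+\frac{(t^2+y)(t+y)^2}{s^3(t+1)^2}\,\psi+\frac{2y^2(y-1)^2}{t(t+1)^4}\bigg\}.
\end{align*}
Let $H=(y-1)t$, $Q=(t^2+y)(t+y)^2$ and $c=2t^2(t+1)^3D^2$. Clearing denominators gives
\[
c\,\widetilde\Vc=2(t^2+y^2)N^2-y(5y+1)HN+QL+2y^2H^2,\qquad
c\,\Vc_y(s)=t(t+1)^2Q+HND .
\]
Since $t(t+1)^2-L=2N-H$, the difference factors as
\[
c\,\{\widetilde\Vc-\Vc_y(s)\}=(2N-H)\{t^2N+y^2(N-2H)-Q\}.
\]
The last factor vanishes, because $t^2(t^2+2yt+y)+y^2(t^2+2t+y)=(t^2+y)(t+y)^2$.

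\end{document}
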